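# MAXIMIZING SUBMODULAR WELFARE SUBJECT TO NESTED MATROID CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calinescu, Chekuri, Pál, and Vondrák obtained the ratio $1-1/e$ for three problems: monotone submodular maximization over a matroid, submodular welfare, and (up to $o(1)$) generalized assignment with a matroid constraint on the bins. We determine the approximability of a common generalization. Bins compete for items, a matroid restricts which bins may be used, and each bin has its own monotone submodular utility, matroid, and capacity. A bin may have several mutually exclusive ways to use an item. The approximation threshold is
$$\gamma=\frac1e\sum_{n\ge0}\frac{1-e^{-1/(n+1)}}{n!}=0.4463\ldots.$$
For every fixed $\epsilon>0$ we give a randomized $(\gamma-\epsilon)$-approximation using value and membership oracles, and we show that the ratio $\gamma+\epsilon$ is NP-hard. When the matroid constraints on the bins are nested to a fixed depth $d$, the threshold is $\mathbf E[Z_d(1-e^{-1/Z_d})]$, where $Z_d$ is the size of generation $d$ of the critical Poisson branching process. For ordinary submodular welfare with a matroid constraint on the winners, we give a $0.564$-approximation and rule out $0.6154$ in the value oracle model unless $NP=RP$. Thus $1-1/e$ is already unattainable in that case. Our main tool is a linear relaxation that bounds the multilinear extension from below by a separable concave function.

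**Key words.** submodular function, matroid, social welfare, separable assignment problem, branching process, approximation threshold

**AMS subject classifications.** 68W20, 68W25, 68Q17

## 1. Introduction

We study an assignment problem in which each bin faces a submodular maximization problem of its own. The input has a set of *items*, a set of *bins*, and a matroid $\mathcal M$ on the bins. Each bin $j$ has:

- a set $X_j$ of *placements*, each of which uses one item;
- a monotone submodular function $f_j:2^{X_j}\to\mathbb R_+$ with $f_j(\emptyset)=0$;
- a matroid $\mathcal N_j$ on $X_j$ in which no independent set contains two placements of the same item;
- a size $s_p\ge0$ for each $p\in X_j$.

A solution gives each bin a set $S_j$ that is independent in $\mathcal N_j$ and has total size at most 1. No item may be used twice, and the nonempty bins must be independent in $\mathcal M$. The goal is to maximize $\sum_jf_j(S_j)$. Functions are given by value oracles and matroids by membership oracles. We call this the *submodular separable assignment problem*, SUB-SAP.

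For example, a platform may sign at most $k$ advertisers. Each impression can show one of several advertisements, and an advertiser's utility is submodular in the impression–advertisement pairs it receives.

**Special cases.** SUB-SAP contains the problems in the three main theorems of Calinescu, Chekuri, Pál, and Vondrák [5].

- One bin, with one placement per item and zero sizes, gives submodular maximization subject to a matroid.
- One bin whose placements are player–item pairs gives the submodular welfare problem.
- Additive utilities, one placement per bin and item, and free matroids $\mathcal N_j$ give the generalized assignment problem (GAP) with a matroid constraint on the bins.

Each of these has threshold $1-1/e$. In the first two, the difficulty is to fill a bin well. In the third, it is to choose bins that do not compete for the same items.

**How do the losses combine?** When both difficulties are present, there are two natural guesses. The losses might multiply, giving $(1-1/e)^2\approx0.400$. Alternatively, for additive values, [5, Theorem 4.1] turns an $\alpha$-approximation for one bin into a ratio of $1-e^{-\alpha}-o(1)$ for many. With $\alpha=1-1/e$ this suggests $0.469$. The answer lies strictly between the two. Define
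$$\varphi(n)=n(1-e^{-1/n}),\qquad \varphi(0)=0,\qquad \gamma=\mathbf E[\varphi(\mathrm{Poi}(1))]=0.4463\ldots,$$
where $\mathrm{Poi}(\lambda)$ is a Poisson variable of mean $\lambda$.

**THEOREM 1.1.** *For every fixed $\epsilon>0$, SUB-SAP has a randomized polynomial-time $(\gamma-\epsilon)$-approximation (in expectation). The ratio $\gamma+\epsilon$ is NP-hard, even if $\mathcal M$ is uniform, the $\mathcal N_j$ are partition matroids, the $f_j$ are explicit coverage functions, and all sizes are zero.*

**Nested constraints.** A bin of this kind can in turn be replaced by a whole assignment problem. In *depth-$d$ SUB-SAP*, the bins are the leaves of a rooted tree, all at depth $d$. Each internal node $u$ has a matroid $\mathcal M_u$ on its children. A node is *used* if its subtree contains a nonempty bin, and the used children of $u$ must be independent in $\mathcal M_u$.

Let $Z_0=1,Z_1,Z_2,\dots$ be the generation sizes of a branching process with offspring distribution $\mathrm{Poi}(1)$. Put
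$$\gamma_d=\mathbf E[\varphi(Z_d)].$$
Then $\gamma_0=1-1/e$, $\gamma_1=\gamma$, and $\gamma_2\approx0.35$.

**THEOREM 1.2.** *For every fixed $d\ge1$ and $\epsilon>0$, depth-$d$ SUB-SAP has a randomized polynomial-time $(\gamma_d-\epsilon)$-approximation (in expectation). The ratio $\gamma_d+\epsilon$ is NP-hard, even with all $\mathcal M_u$ uniform and under the other restrictions of Theorem 1.1.*

Theorem 1.1 is the case $d=1$. The algorithm is in sections 3 and 4.1, and the hardness proof is in section 5.2.

**Welfare with few winners.** The hard instances above let a bin use an item in several ways. A loss beyond $1-1/e$ occurs without that feature too. In the *selective welfare problem*, each player has a monotone submodular utility on sets of items. We allocate disjoint bundles, subject only to the condition that the players receiving items are independent in a given matroid.

**THEOREM 1.3.** *Selective welfare has a randomized polynomial-time $0.564$-approximation (in expectation) in the value oracle model. Unless $NP=RP$, no randomized polynomial-time algorithm in this model achieves $0.6154$, even for a uniform matroid.*

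The proofs are in sections 4.2 and 5.3. We do not determine the exact threshold of this special case.

**Remarks on efficiency.** If all sizes are zero, the running time is also polynomial in $1/\epsilon$. With capacities, we enumerate sets whose cardinality depends on $\epsilon$. We describe the algorithms in real arithmetic. All numerical steps can be carried out accurately enough for their error to be absorbed in $\epsilon$.

**Prior and related work.** Fleischer, Goemans, Mirrokni, and Sviridenko [13] studied separable assignment with additive values. A recent algorithm based on a Poisson process appears in [14]. In [13], and in welfare algorithms using demand queries [8, 11], bins request random bundles and conflicts are resolved item by item. We use that pattern, together with the supporting additive functions of [8, 11]. Our resolution rule is monotone, as in [7], and we round the tree from the root down, as in [15].

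Submodular versions of GAP are considered by Fairstein et al. [9], who conjecture a ratio of $1-1/e$, and in the random-order model by Klimm and Knaack [18]. Our hardness results use the matroid on the bins and do not decide that conjecture. Without this matroid and without sizes, SUB-SAP is a two-matroid problem, so local search gives $1/2-\epsilon$ [20]. We know of no earlier tight bound for SUB-SAP.

Our relaxation refines the classical inequalities of Nemhauser, Wolsey, and Fisher [22]. When all its time parameters are equal, our Lemma 2.3 is essentially the Poisson clock argument of [4]. The closest algorithmic precedents are due to Gupta and Levin [17] and Buchbinder, Naor, and Wajc [3], who either round a fractional point or find a violated inequality of this type. We add a value variable and a separate time parameter for each element. One fractional solution can then serve every outcome of the competition among bins. We search for that solution by online gradient ascent [24].

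The hardness proofs use Feige's construction [10], in the form developed for concave coverage by Barman, Fawzi, and Fermé [2], and the hidden partition method of [12, 21].

## 2. Overview of techniques

### 2.1. Preliminaries

Write $f_R(p)=f(R+p)-f(R)$, $x(S)=\sum_{p\in S}x_p$, and $\ln^+t=\ln\max\{1,t\}$. The coordinatewise product of vectors is $x\circ z$. The independent set polytope of a matroid $\mathcal M$ is $P(\mathcal M)$.

**Multilinear extension.** Let $F(x)=\mathbf E[f(R)]$, where $R$ contains each $p$ independently with probability $x_p$. For submodular $f$, the mixed second derivatives of $F$ are nonpositive and the pure ones vanish. Hence $F$ is convex along every direction with at most one positive and at most one negative entry.

**LEMMA 2.1** (pipage rounding [1, 5]). *Given $x\in P(\mathcal M)$, one can sample in polynomial time an independent set $Q$ with $\mathbf E[\mathbf 1_Q]=x$ such that $\mathbf E[G(\mathbf 1_Q)]\ge G(x)$ for every $G:P(\mathcal M)\to\mathbb R$ that is convex along all directions $\mathbf 1_p$ and $\mathbf 1_p-\mathbf 1_{p'}$.*

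In the base polytope, the procedure of [5, section 3.2] is a martingale with steps along $\mathbf 1_p-\mathbf 1_{p'}$, so this is Jensen's inequality. For a general point, add $\operatorname{rank}(\mathcal M)$ free dummy elements, truncate to the original rank, and spread the missing mass over the dummies.

**Concave order.** For nonnegative random variables, write $Y\succeq Y'$ if $\mathbf E[g(Y)]\ge\mathbf E[g(Y')]$ for every bounded, concave, nondecreasing $g$ on $\mathbb R_+$. This relation is preserved by mixtures and by independent sums.

**LEMMA 2.2.** *In each statement, let the random objects be independent and the random variables nonnegative.*

(a) *If $K$ is obtained by pipage rounding from $y$, and $B_c$ is Bernoulli with mean $y_c$, then $\sum_{c\in K}Y_c\succeq\sum_cB_cY_c$.*

(b) *If $Y_1,Y_2,\dots$ are identically distributed, $B$ is Bernoulli, and $N$ is Poisson with the same mean, then $\sum_{k\le B}Y_k\succeq\sum_{k\le N}Y_k$.*

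(c) *If $Y_1,\dots,Y_r$ are identically distributed and $n_k\ge0$ are constants, then $\sum_kn_kY_k\succeq(\sum_kn_k)Y_1$.*

*Proof.* For (a), apply Lemma 2.1 to the multilinear extension of the submodular function $K\mapsto\mathbf E[g(\sum_{c\in K}Y_c)]$. For (b), the sequence $\psi(n)=\mathbf E[g(Y_1+\dots+Y_n)]$ is concave. Thus $\psi(n)\le\psi(0)+n(\psi(1)-\psi(0))$, with equality at $0$ and $1$. For (c), put $n=\sum_kn_k$. If $n>0$, concavity gives $g(\sum_kn_kY_k)\ge\sum_k(n_k/n)g(nY_k)$. ∎

### 2.2. Our approach

To extend the assignment algorithm of [5] directly, a bin would have to maximize its utility minus the prices of its items. This is a demand query. Value queries give only a weaker substitute, which discounts the utility and the prices by different factors [23].

We instead keep two numbers for each placement $p$ of a bin. The first, $\theta_p$, represents the probability that $p$ belongs to the optimum, given that the bin is used. The second, $\beta_p$, represents its expected contribution to the value. Once the bins are chosen, some items are contested and others are not, so the bin can afford only a fraction $z_p$ of $\theta_p$.

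Linear inequalities on $(\theta,\beta)$ guarantee the value $\sum_p\beta_p(1-e^{-z_p})$ for every $z$. This expression is a sum over placements, so the rest of the analysis treats one item at a time.

### 2.3. A separable lower bound

Fix a monotone submodular $f:2^X\to\mathbb R_+$ with $f(\emptyset)=0$. Consider the inequalities
$$\beta(U)\le f(R)+\sum_{p\in U}\theta_pf_R(p)\qquad\text{for all }R,U\subseteq X.\tag{2.1}$$
Every set $O$ gives a solution. Order $O$, let $\theta=\mathbf 1_O$, and let $\beta_p$ be the marginal value of $p$ with respect to its predecessors in $O$. Put $\beta_p=0$ outside $O$. Then $\beta(X)=f(O)$, and submodularity and monotonicity give
$$\beta(U)\le f(O\cap U)\le f(R)+\sum_{p\in O\cap U}f_R(p).$$

For $\theta,\beta,z\in\mathbb R_+^X$, define
$$x_p(z)=1-e^{-\theta_pz_p},\qquad \Delta(z)=F(x(z))-\sum_p\beta_p(1-e^{-z_p}).\tag{2.2}$$
The following experiment selects one inequality of (2.1).

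**Subroutine Test$(\theta,z)$.** Draw $t$ from the exponential distribution of mean 1. Let $U=\{p:z_p>t\}$. Put each $p\in U$ into $R$ independently with probability $1-e^{-\theta_p(z_p-t)}$. Return $(R,U)$.

**LEMMA 2.3.** *The expected slack of the selected inequality is exactly $\Delta(z)$:*
$$\Delta(z)=\mathbf E\Big[f(R)+\sum_{p\in U}\theta_pf_R(p)-\beta(U)\Big].$$

*Proof.* Let $g(t)=\mathbf E[f(R)\mid t]$. This function is continuous and piecewise smooth. It equals $F(x(z))$ at $0$ and vanishes for large $t$. If $z_p>t$, the probability $x_p$ that $p\in R$ has derivative $-\theta_p(1-x_p)$ with respect to $t$. Also $(1-x_p)\,\partial F/\partial x_p=\mathbf E[f_R(p)\mid t]$. Therefore
$$-g'(t)=\mathbf E\Big[\sum_{p\in U}\theta_pf_R(p)\,\Big|\,t\Big].$$
Now use $g(0)=\int_0^\infty e^{-t}(g(t)-g'(t))\,dt$ and $\Pr[p\in U]=1-e^{-z_p}$. ∎

In particular, if (2.1) holds and $\theta\in(0,1]^X$, then
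$$F(x)\ge\sum_p\beta_p\big(1-(1-x_p)^{1/\theta_p}\big)\qquad\text{for all }x\in[0,1]^X.\tag{2.3}$$
The right side is separable and concave. For $f(S)=\min\{|S|,1\}$ and $\theta_p=\beta_p=1/|X|$, this is the inequality of arithmetic and geometric means.

We will not enforce all of (2.1). It is enough to control the average slack of the inequalities that our rounding procedure samples.

### 2.4. Sharing one item

Suppose a set $Q$ of placements, with values $v_p\ge0$, requests the same item. If all values are zero, give every placement the share 0. Otherwise let $\pi>0$ solve $\sum_{p\in Q}\ln^+(v_p/\pi)=1$, and give $p$ the share
$$\sigma_p(Q)=\ln^+(v_p/\pi).$$
Define $W(Q)=\sum_{p\in Q}v_p(1-e^{-\sigma_p(Q)})$.

**LEMMA 2.4.** *Adding a placement to $Q$ does not increase any existing share. Moreover, for every $Q$, every integer $n\ge0$, and every $v\ge0$,*
$$W(Q)=\int_0^\infty\min\Big\{1,\sum_{p\in Q}\ln^+\frac{v_p}q\Big\}\,dq,\qquad \int_0^\infty\min\Big\{1,n\ln^+\frac vq\Big\}\,dq=v\varphi(n).$$

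*Proof.* All claims are immediate when the values are zero. Otherwise, adding a placement cannot lower $\pi$. The first integral equals
$$\pi+\sum_{p:v_p>\pi}\Big(v_p-\pi-\pi\ln\frac{v_p}\pi\Big)=\sum_{p:v_p>\pi}(v_p-\pi)=W(Q).$$
The second formula is the case of $n$ equal values, each with share $1/n$. ∎

## 3. The algorithm for nested matroid constraints

Regard the sets $X_j$ as disjoint, with union $X$. Delete every placement that does not form a feasible solution by itself. If all remaining singletons have value zero, the problem is trivial. Otherwise scale the utilities so that the largest singleton value is 1. Then $OPT\ge1$.

Let $X^i$ be the set of placements of item $i$, and let $X_u^i$ be those in the subtree of node $u$. Our relaxation has a variable $y_u$ for each node and variables $a_p,b_p$ for each placement. It is the polytope $\mathcal P_0$ defined by
$$
\begin{aligned}
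&y_{\rm root}=1,\\
&(y_c)_{c\text{ child of }u}\in y_uP(\mathcal M_u)&&\text{for each internal node }u,\\
&(a_p)_{p\in X_j}\in y_jP(\mathcal N_j)&&\text{for each bin }j,\\
&a(X_u^i)\le y_u&&\text{for each node }u\text{ and item }i,\\
&0\le b_p\le a_p&&\text{for each placement }p.
\end{aligned}\tag{3.1}
$$
All coordinates lie in $[0,1]$. Separation takes polynomial time by submodular minimization [16].

The *lift* of a feasible solution $(O_j)$ is the following point of $\mathcal P_0$. The vector $y$ indicates the root and the used nodes. The vector $a$ indicates the chosen placements, and $b$ gives their marginal values along an ordering of each $O_j$. Thus $b(X)$ is the value of the solution.

For $w=(y,a,b)\in\mathcal P_0$ and $p\in X_j$, put
$$\theta_p=a_p/y_j,\qquad\beta_p=b_p/y_j,\qquad v_p=b_p/a_p,$$
with $0/0=0$. Then $\beta_p=\theta_pv_p\le1$. Let $\Delta_j(z)$ be (2.2) for $f_j$, with all vectors restricted to $X_j$.

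### 3.1. Searching the relaxation

**DEFINITION 3.1.** *Let $\mathcal P\subseteq\mathcal P_0$ and $\rho\in[0,1]$. A $\rho$-rounding for $\mathcal P$ is a randomized polynomial-time procedure that, given $(y,a,b)\in\mathcal P$, returns a feasible solution of value $Y$, a set $K$ of bins, and a vector $z\in\mathbb R_+^X$. These must satisfy $\Pr[j\in K]\le y_j$ for all $j$, and*
$$\mathbf E\Big[Y-\sum_{j\in K}\Delta_j(z)\Big]\ge\rho\,b(X).\tag{3.2}$$

**LEMMA 3.2.** *Let $\mathcal P\subseteq\mathcal P_0$ be a rational polytope with polynomial-time separation and a $\rho$-rounding. Suppose it contains the lift of a solution of value $Y^*$. Then one can find a solution of expected value at least $\rho Y^*-\epsilon$, in time polynomial in the input size and $1/\epsilon$.*

Let $D$ be the number of variables, and set
$$\delta=\frac{\epsilon}{2|X|},\qquad \Gamma=\frac{\sqrt D\,|X|}{\delta},\qquad T=\Big\lceil\frac{12D\Gamma^2}{\epsilon^2}\Big\rceil,\qquad\lambda=\frac1\Gamma\sqrt{\frac{3D}T}.$$

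**ALGORITHM RoundAndTest.** Start at any $w=(y,a,b)\in\mathcal P$. Repeat the following steps $T$ times, and return the best recorded solution.

1. Run the $\rho$-rounding at $w$, obtaining $K$ and $z$. Record its solution.
2. For each $j\in K$ with $y_j\ge\delta$, run Test$(\theta,z)$ on $X_j$ to obtain $(R_j,U_j)$.
3. Form the linear function
$$L(y',a',b')=\rho\,b'(X)+\sum_{\substack{j\in K\\ y_j\ge\delta}}\frac1{y_j}\Big(y_j'f_j(R_j)+\sum_{p\in U_j}a_p'\,(f_j)_{R_j}(p)-b'(U_j)\Big).$$
4. Replace $w$ by a point of $\mathcal P$ within distance $1/T$ of the Euclidean projection of $w+\lambda\nabla L$ onto $\mathcal P$.

*Proof of Lemma 3.2.* Step 4 is a convex quadratic minimization and takes polynomial time [16]. Let $w_\tau,L_\tau,Y_\tau$ refer to iteration $\tau$, and let $w^*$ be the given lift.

At $w^*$, every parenthesized term in step 3 is nonnegative. It is zero for an unused bin, and (2.1) applies to a used bin. Thus
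$$L_\tau(w^*)\ge\rho Y^*.\tag{3.3}$$

Now condition on $w_\tau$. By Lemma 2.3, the expectation of $L_\tau(w_\tau)$ is
$$\rho\,b(X)+\mathbf E\Big[\sum_{j\in K,\ y_j\ge\delta}\Delta_j(z)\Big].$$
We have $\Delta_j(z)\ge-\beta(X_j)\ge-|X_j|$, and a bin with $y_j<\delta$ belongs to $K$ with probability less than $\delta$. So (3.2) implies
$$\mathbf E[L_\tau(w_\tau)]\le\mathbf E[Y_\tau]+\delta|X|.\tag{3.4}$$

Finally, every coefficient of $L_\tau$ has absolute value at most $|X|/\delta$, so $\|\nabla L_\tau\|\le\Gamma$. Projection does not increase the distance to $w^*$, and $\mathcal P$ has diameter at most $\sqrt D$. Hence, for every outcome,
$$\|w_{\tau+1}-w^*\|^2\le\|w_\tau-w^*\|^2-2\lambda\big(L_\tau(w^*)-L_\tau(w_\tau)\big)+\lambda^2\Gamma^2+\frac{2\sqrt D}T.$$
Summing over $\tau$ gives
$$\frac1T\sum_\tau\big(L_\tau(w^*)-L_\tau(w_\tau)\big)\le\Gamma\sqrt{3D/T}\le\epsilon/2.$$
Together with (3.3) and (3.4), this shows that the average of the $Y_\tau$ has expectation at least $\rho Y^*-\epsilon$. ∎

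### 3.2. The rounding algorithm

For the rest of section 3, all sizes are zero.

**ALGORITHM NestedRound$(y,a,b)$.**

1. Activate the root. At each active internal node $u$, apply pipage rounding to $(y_c/y_u)_c$ in $\mathcal M_u$, and activate the selected children. Let $K$ be the set of active bins.
2. For each $j\in K$, apply pipage rounding to $(\theta_p)_{p\in X_j}$ in $\mathcal N_j$, obtaining a set $Q_j$ of *requests*. Let $Q^i$ be the set of all requests for item $i$.
3. For each item $i$, grant at most one request, choosing $p\in Q^i$ with probability $\sigma_p(Q^i)$. Let $S_j$ be the granted requests of bin $j$.
4. For each $j\in K$, each item $i$, and each $p\in X_j^i$, draw a fresh copy $Q'$ of $Q^i\setminus X_j$ conditional on $K$. Set $z_p=\sigma_p(Q'+p)$. Put $z_p=0$ in inactive bins.

Each rounding call, each item in step 3, and each placement in step 4 uses independent randomness. The solution $(S_j)$ is feasible, and $\Pr[j\in K]=y_j$. Step 4 affects only the vector $z$ used for testing.

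A bin requests an item at most once. Consequently, given $K$, the law of $Q^i$ is simple: each active bin $k$ independently contributes the placement $p\in X_k^i$ with probability $\theta_p$, and otherwise contributes nothing. Requests for different items are dependent. The next lemma shows that this dependence costs nothing.

**LEMMA 3.3.** *Conditional on $K$, every $j\in K$ satisfies $\mathbf E[f_j(S_j)]\ge\mathbf E[F_j(x(z))]$.*

*Proof.* Let $\bar z=\mathbf E[z\mid K]$, and first fix $Q_j$. Consider arbitrary vectors $\xi^k\in P(\mathcal N_k)$ for $k\in K-j$. For $p\in Q_j$ using item $i$, let $\zeta_p(\xi)$ be the expected share of $p$ in the following experiment. Each $k\in K-j$ independently contributes at most one rival request, choosing $p'\in X_k^i$ with probability $\xi^k_{p'}$. Put $\zeta_p=0$ for $p\in X_j\setminus Q_j$, and define
$$G(\xi)=F_j(\zeta(\xi)).$$
The members of $Q_j$ use distinct items, whose lotteries in step 3 are independent. So when $\xi^k=\mathbf 1_{Q_k}$ for all $k$, the value $G(\xi)$ is the expectation of $f_j(S_j)$ given all requests.

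Fix all vectors except $\xi^k$. The map $\zeta$ is affine in $\xi^k$. Increasing one coordinate of $\xi^k$ affects at most one coordinate of $\zeta$, and by Lemma 2.4 it cannot increase that coordinate. A direction $\mathbf 1_{p'}$ or $\mathbf 1_{p'}-\mathbf 1_{p''}$ is therefore mapped to a direction with at most one positive and at most one negative entry. Thus $G$ satisfies the hypothesis of Lemma 2.1 as a function of $\xi^k$.

Apply that lemma to the other active bins one at a time. It gives
$$\mathbf E[f_j(S_j)\mid Q_j]\ge F_j(\bar z\circ\mathbf 1_{Q_j}).$$
The lemma also applies to $\xi\mapsto F_j(\bar z\circ\xi)$, so $\mathbf E[f_j(S_j)]\ge F_j(\bar z\circ\theta)$.

Given $K$, the coordinates of $z$ are independent. Multilinearity yields $F_j(\bar z\circ\theta)=\mathbf E[F_j(z\circ\theta)]$. Finally, $z\circ\theta\ge x(z)$ and $F_j$ is monotone. ∎

By Lemma 3.3, the left side of (3.2) is at least $\mathbf E[\sum_{j\in K}\sum_{p\in X_j}\beta_p(1-e^{-z_p})]$. Given $K$, a placement $p$ of an active bin is requested with probability $\theta_p$, independently of the requests of other bins. Since $\beta_p=\theta_pv_p$, we obtain
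$$\mathbf E\Big[Y-\sum_{j\in K}\Delta_j(z)\Big]\ge\sum_i\mathbf E[W(Q^i)].\tag{3.5}$$

### 3.3. Comparison with a branching process

Fix an item $i$ and weights $\omega_p\ge0$ for $p\in X^i$. For a node $u$ with $y_u>0$, define two random variables.

- $\Lambda_u$ is the total weight of the requests for $i$ in the subtree of $u$, conditional on $u$ being active.
- $\Phi_u$ is obtained by choosing $p\in X_u^i$ with probability $a_p/y_u$ and returning $\omega_p$. With the remaining probability it is 0.

The second definition is valid because $a(X_u^i)\le y_u$.

**LEMMA 3.4.** *If $u$ has height $h$, then $\Lambda_u\succeq\Phi_uZ_h$, where $\Phi_u$ and $Z_h$ are independent.*

*Proof.* For a leaf, $\Lambda_u$ has the law of $\Phi_u$. Let $h\ge1$, and ignore children with $y_c=0$. Lemma 2.2(a) and induction give
$$\Lambda_u\succeq\sum_cB_c\Phi_cZ^{(c)}.$$
Here all variables are independent, $B_c$ is Bernoulli with mean $y_c/y_u$, and $Z^{(c)}$ is a copy of $Z_{h-1}$.

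View the term for $c$ as consisting of at most one jump. With probability $a_p/y_u$, the jump has type $p\in X_c^i$ and size distributed as $\omega_pZ_{h-1}$. By Lemma 2.2(b), we may replace the Bernoulli number of jumps by a Poisson number with the same mean.

After this replacement, jumps of type $p$ occur with Poisson intensity $a_p/y_u$. The total intensity is at most 1. Pad it to 1 with jumps of size zero. This shows that
$$\Lambda_u\succeq\sum_{k=1}^N\Phi^{(k)}Z^{(k)},$$
where $N\sim\mathrm{Poi}(1)$ and the other variables are independent copies of $\Phi_u$ and $Z_{h-1}$.

Condition on $N$ and the $Z^{(k)}$, and apply Lemma 2.2(c). The last sum dominates $\Phi_u\sum_{k\le N}Z^{(k)}$, and $\sum_{k\le N}Z^{(k)}$ has the law of $Z_h$. ∎

**LEMMA 3.5.** *When all sizes are zero, NestedRound is a $\gamma_d$-rounding for $\mathcal P_0$.*

*Proof.* For each $q>0$, apply Lemma 3.4 at the root with $\omega_p=\ln^+(v_p/q)$ and the concave function $\min\{1,\cdot\}$. By Lemma 2.4,
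$$\mathbf E[W(Q^i)]\ge\sum_{p\in X^i}a_p\,\mathbf E\int_0^\infty\min\Big\{1,Z_d\ln^+\frac{v_p}q\Big\}\,dq=\sum_{p\in X^i}a_pv_p\,\mathbf E[\varphi(Z_d)]=\gamma_d\,b(X^i).$$
Sum over the items and use (3.5). ∎

Since $OPT\ge1$, Lemmas 3.2 and 3.5 give a $(\gamma_d-\epsilon)$-approximation when all sizes are zero.

## 4. Applications

### 4.1. Generalized assignment: bins with capacities

We now allow arbitrary sizes and complete the algorithm of Theorem 1.2. We first make the sizes small by partial enumeration, as in [6, 19]. The matroid above each bin selects among the guesses, so the depth does not increase.

**Reduction to small sizes.** Fix a small $\eta>0$. Replace bin $j$ by copies $(j,C,H)$, where

- $C\subseteq X_j$ is nonempty, $|C|\le\lceil\eta^{-2}\rceil$, and $s(C)\le1$;
- $H=2^r\max_{p\in C}f_j(\{p\})$ for an integer $0\le r\le\lceil\log_2|X_j|\rceil$.

Make these copies parallel in the parent's matroid. The copy $(j,C,H)$ keeps the placements in $C$ and those with $s_p\le\eta(1-s(C))$. Its matroid is the restriction of $\mathcal N_j$, and its utility is $\min\{f_j,H\}$. Its sizes are 0 on $C$ and $s_p/(1-s(C))$ elsewhere, with $0/0=0$.

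All new sizes are at most $\eta$. Every solution of the new instance gives a solution of the original instance of at least the same value.

Conversely, let $O$ be the bundle of bin $j$ in an optimum, with $f_j(O)>0$. Order $O$ greedily, and let $C$ be its first $\lceil\eta^{-2}\rceil$ elements, or all of $O$ if there are fewer. Each other element has marginal value at most $\eta^2f_j(O)$ with respect to $C$. At most $1/\eta$ elements of $O\setminus C$ have size above $\eta(1-s(C))$. Deleting them leaves a set $O'$ with
$$f_j(O')\ge(1-\eta)f_j(O).$$
Since $C$ contains the most valuable singleton of $O$, one choice of $H$ satisfies $f_j(O')\le H\le2f_j(O')$.

From now on, $j$ denotes a new bin, $H_j$ its utility cap, and $s$ the new sizes. Let $\mathcal P$ be (3.1) with the additional constraints
$$\sum_{p\in X_j}s_pa_p\le y_j,\qquad H_jy_j\le2b(X_j)\qquad\text{for all }j.\tag{4.1}$$
We have shown that $\mathcal P$ contains the lift of a solution of value at least $(1-\eta)OPT$.

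**Repairing the capacities.** Run NestedRound, ignoring sizes. If $s(S_j)>1$, compute marginal values along any ordering of $S_j$, and sort its elements by decreasing ratio of this value to size. Keep the longest prefix that fits.

This prefix has size greater than $1-\eta$, and its utility is at least the sum of its marginal values. Its utility is therefore at least $(1-\eta)f_j(S_j)/s(S_j)$. Since $S_j\subseteq Q_j$, the loss in an active bin is at most
$$H_j\big(\eta+\max\{0,s(Q_j)-1\}\big).$$

Given that $j$ is active, (4.1) gives $\mathbf E[s(Q_j)]\le1$. The set function $Q\mapsto-s(Q)^2$ is submodular, so Lemma 2.1 bounds the variance of $s(Q_j)$ by its value under independent rounding. That value is at most $\sum_p\theta_ps_p^2\le\eta$. The total expected loss is thus at most
$$\sum_jy_jH_j(\eta+\sqrt\eta)\le4\sqrt\eta\,b(X).$$

Hence the repaired procedure is a $(\gamma_d-4\sqrt\eta)$-rounding for $\mathcal P$. Lemma 3.2, with additive error $\eta$, yields expected value at least $(\gamma_d-4\sqrt\eta)(1-\eta)OPT-\eta$. Taking $\eta$ small enough proves the algorithmic parts of Theorems 1.1 and 1.2. ∎

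### 4.2. Welfare with a matroid constraint on the winners

Selective welfare is the case with $d=1$, one placement $ji$ for each player $j$ and item $i$, free matroids $\mathcal N_j$, and zero sizes. A player can now receive an item with probability greater than $\theta_{ji}$, and (2.3) credits the player for doing so.

**Rounding.** Obtain $K$ by pipage rounding from $y$. For each item $i$, solve the concave program
$$V_i(K)=\max\Big\{\sum_{j\in K}\beta_{ji}\big(1-(1-x_{ji})^{1/\theta_{ji}}\big):\ \sum_{j\in K}x_{ji}\le1,\ \ 0\le x_{ji}\le1-e^{-3\theta_{ji}}\Big\}.$$
Players with $\theta_{ji}=0$ are omitted and get $x_{ji}=z_{ji}=0$. For the others, define $z_{ji}\in[0,3]$ by $x_{ji}=1-e^{-\theta_{ji}z_{ji}}$. Allocate the items independently, giving $i$ to $j$ with probability $x_{ji}$.

Given $K$, player $j$ has expected utility exactly $F_j(x(z))$. The left side of (3.2) therefore equals $\sum_i\mathbf E[V_i(K)]$.

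**LEMMA 4.1.** *Let $\kappa=0.93$, $Z\ge0$, $\theta\in(0,1]$, and $\ell=-\ln(1-\kappa e^{-Z})$. With $\omega=-\ln(1-\theta/2)$, we have $\ell\le3$ and*
$$1-e^{-\theta\ell}\le\frac{\omega}{\omega+Z}.$$

*Proof.* We have $\ell\le-\ln0.07<3$. The second claim is equivalent to $Z(e^{\theta\ell}-1)\le\omega$, and we may assume $Z>0$.

The function $\ln t\,\ln(1-t)$ is maximized on $(0,1)$ at $t=1/2$. Indeed, it is symmetric, and its derivative has the sign of $(1-t)\ln(1-t)-t\ln t$. That expression is concave on $[0,1/2]$ and vanishes at both ends. By convexity, $\ell\le-\kappa\ln(1-e^{-Z})$, so
$$Z\ell\le\kappa(\ln2)^2<9/20.$$
Next, $e^{Z-1/3}\ge Z+2/3$ and $\kappa\le\frac23e^{1/3}$ give
$$Z(e^\ell-1)=\frac{\kappa Z}{e^Z-\kappa}\le\frac23.$$
The function $\theta\mapsto(e^{\theta\ell}-1)/\theta$ is convex, with limit $\ell$ at 0. Consequently,
$$\frac{Z(e^{\theta\ell}-1)}\theta\le\frac9{20}(1-\theta)+\frac23\theta\le\frac12+\frac\theta8+\frac{\theta^2}{24}\le\frac\omega\theta.$$
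The difference in the middle inequality is $(1-\theta)(1/20-\theta/24)\ge0$. The last inequality follows from the power series of $\omega$. ∎

**LEMMA 4.2.** *For every item $i$, we have $\mathbf E[V_i(K)]\ge0.93\,e^{-1/2}\,b(X^i)$.*

*Proof.* Drop the index $i$. Let $D_j(q)$ be the length of the part of player $j$'s allowed interval on which its term of the objective has derivative greater than $q$. Distributing the item in order of decreasing derivative is optimal, so
$$V(K)=\int_0^\infty\min\Big\{1,\sum_{j\in K}D_j(q)\Big\}\,dq.$$
This formula also holds for multisets of players. By Lemma 2.2(a) and (b), it suffices to prove the bound for the multiset with $N_j\sim\mathrm{Poi}(y_j)$ copies of each player $j$, chosen independently.

Give each copy of $j$ the weight $\omega_j=-\ln(1-\theta_j/2)$. If the other copies present have total weight $Z$, give this copy the share $1-e^{-\theta_j\ell}$, with $\ell$ as in Lemma 4.1. By that lemma, the shares are within their allowed intervals and sum to at most 1. The copy contributes $\kappa\beta_je^{-Z}$ to the objective.

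For independent Poisson counts, $\mathbf E[N_j\psi(N-\mathbf 1_j)]=y_j\mathbf E[\psi(N)]$. The expected total contribution is therefore
$$\kappa\sum_jy_j\beta_j\,\mathbf E\big[e^{-\sum_k\omega_kN_k}\big]=\kappa\,b(X^i)\exp\Big(-\frac12\sum_ky_k\theta_k\Big).$$
Since $\sum_ky_k\theta_k=a(X^i)\le1$, the lemma follows. ∎

As $0.93e^{-1/2}>0.56407$, Lemma 3.2 proves the algorithmic part of Theorem 1.3.

## 5. Hardness of approximation

### 5.1. Poisson overlaps

We use the following form of label cover [2, Proposition 3.2]. An instance is a regular $r$-uniform hypergraph $(V,\mathcal E)$, with maps $\pi_{E,v}:[L]\to[R]$ for $v\in E\in\mathcal E$. A labeling $\sigma:V\to[L]$ *strongly satisfies* $E$ if the values $\pi_{E,v}(\sigma(v))$, $v\in E$, all agree. It *weakly satisfies* $E$ if two of them agree.

For every $r\ge2$ and $\delta>0$, there is a constant $R$ for which it is NP-hard to distinguish the following cases: some labeling strongly satisfies every edge, or no labeling weakly satisfies more than a $\delta$ fraction of the edges.

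The next lemma is a variant of the coverage reductions in [2, 10]. We include its proof because we need one instance to work for all budgets and all concave functions.

**LEMMA 5.1.** *Fix $c\in\{1,2\}$ and $\epsilon\in(0,1)$. Given sets $A_{v,\ell}\subseteq\Omega$ for $(v,\ell)\in V\times[L]$, each of density $c/k$ where $k=|V|$, it is NP-hard to distinguish the following cases.*

- YES: *For some $\sigma$, the sets $A_{v,\sigma(v)}$ cover every point exactly $c$ times.*
- NO: *For every $x\ge0$, every multiset of at most $xk$ of the sets, and every concave nondecreasing $\psi:\mathbb Z_{\ge0}\to[0,1]$, the number $n(u)$ of chosen sets containing a uniform point $u\in\Omega$ satisfies*
$$\mathbf E[\psi(n(u))]\le\mathbf E[\psi(\mathrm{Poi}(cx))]+\epsilon(1+x).$$

*Proof.* Take $\eta=\epsilon/2$, $r=\lceil8/\epsilon\rceil$, and $\delta=\epsilon\eta^2/r^2$. A point of $\Omega$ is a pair $(E,\chi)$, where $E\in\mathcal E$ and $\chi$ maps $[R]$ to the $c$-element subsets of $E$. Put $(E,\chi)$ in $A_{v,\ell}$ if $v\in E$ and $v\in\chi(\pi_{E,v}(\ell))$. By regularity, each set has density $(r/k)(c/r)=c/k$. A labeling that strongly satisfies all edges gives the YES property.

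Now take a NO instance of label cover and a multiset of at most $xk$ pairs $(v,\ell)$. Let $m_E$ count the chosen pairs with $v\in E$. Its average over the edges is at most $xr$. Discard the edges with $m_E>r/\eta$, which form at most an $\eta x$ fraction.

Also discard each remaining edge on which chosen labels of two distinct vertices have the same projection. If every vertex picks one of its chosen labels at random, such an edge is weakly satisfied with probability at least $(\eta/r)^2$. These edges therefore form at most a $\delta r^2/\eta^2=\epsilon$ fraction.

On any other edge, $n(E,\chi)=\sum_{t\in[R]}n_tB_t$, where $\sum_tn_t=m_E$ and the $B_t$ are independent Bernoulli variables of mean $c/r$. Extend $\psi$ piecewise linearly. Lemma 2.2(c) and the usual coupling of Bernoulli and Poisson variables give
$$\mathbf E_\chi[\psi(n(E,\chi))]\le\mathbf E[\psi(\mathrm{Bin}(m_E,c/r))]\le\mathbf E[\psi(\mathrm{Poi}(cm_E/r))]+m_Ec^2/r^2.$$
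The function $\lambda\mapsto\mathbf E[\psi(\mathrm{Poi}(\lambda))]$ is concave and nondecreasing, since its first two derivatives are the expected first and second differences of $\psi$. Average over the edges and apply Jensen's inequality. The total error is at most $\eta x+\epsilon+4x/r\le\epsilon(1+x)$. ∎

### 5.2. The hardness part of Theorem 1.2

Take an instance of Lemma 5.1 with $c=1$. We use it once at each level of the tree, and once more inside the bins.

**The reduction.** A node at depth $t\le d$ is a sequence $(j_1,\dots,j_t)$ of indices from $V\times[L]$. Its children are its extensions by one index, and at most $k$ of them may be used. The node *covers* $(u_1,\dots,u_t)\in\Omega^t$ if $u_h\in A_{j_h}$ for all $h\le t$.

The items are the pairs $(u,v)\in\Omega^d\times V$. If bin $j$ covers $u$, it has placements $(u,v,\ell)$, $\ell\in[L]$, of each item $(u,v)$. Its partition matroid allows one placement per item. Its utility is the coverage function
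$$f_j(S)=\frac1{|\Omega|^{d+1}}\sum_{u\in\Omega^d}\Big|\bigcup_{(u,v,\ell)\in S}A_{v,\ell}\Big|.$$
For fixed $d$, this instance has polynomial size.

**The YES case.** At every used internal node, select the children indexed by $(v,\sigma(v))$, $v\in V$. Each $u\in\Omega^d$ is then covered by exactly one selected bin. Give that bin all placements $(u,v,\sigma(v))$. The total value is 1.

**The NO case.** Fix a nonempty solution and a uniformly random $u\in\Omega^d$. Let $n_t$ count the used nodes at depth $t$ that cover $(u_1,\dots,u_t)$. Thus $n_0=1$.

Given $(u_1,\dots,u_t)$, the used children of these $n_t$ nodes specify a multiset of at most $n_tk$ sets. The number of them containing $u_{t+1}$ is $n_{t+1}$. Every set has density $1/k$, so $\mathbf E[n_t]\le1$ for all $t$.

Define $\varphi_0=\varphi$ and $\varphi_{h+1}(n)=\mathbf E[\varphi_h(\mathrm{Poi}(n))]$. These functions are concave and nondecreasing, with values in $[0,1]$. Lemma 5.1 gives
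$$\mathbf E[\varphi_h(n_{t+1})]\le\mathbf E[\varphi_{h+1}(n_t)]+2\epsilon.$$
Given $Z_t$, the variable $Z_{t+1}$ has law $\mathrm{Poi}(Z_t)$. Hence $\varphi_d(1)=\gamma_d$, and iteration yields
$$\mathbf E[\varphi(n_d)]\le\gamma_d+2d\epsilon.$$

Finally, fix $u$. The $n_d$ used bins covering it share the $k$ items $(u,v)$. Say that bin $j$ uses $x_jk$ of them, so $\sum_jx_j\le1$. Apply Lemma 5.1 with $\psi=\min\{1,\cdot\}$ to each bin. The fractions of $\Omega$ covered by these bins at $u$ sum to at most
$$\sum_j\big(1-e^{-x_j}+\epsilon(1+x_j)\big)\le\varphi(n_d)+\epsilon(n_d+1).$$
Averaging over $u$ bounds the value of the solution by $\gamma_d+(2d+2)\epsilon$. As $\epsilon$ is arbitrary, Theorems 1.1 and 1.2 follow. ∎

### 5.3. The hardness part of Theorem 1.3

Take an instance of Lemma 5.1 with $c=2$, and let $m=|\Omega|+kL$. The players are the pairs $j\in V\times[L]$, and at most $k$ of them may win. The items are $\Omega\times[2m]$. Given a function $g:2^{[2m]}\to[0,1]$, define
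$$f_j(S)=\frac1{2|\Omega|}\sum_{u\in A_j}g(\{t:(u,t)\in S\}).$$
Every feasible allocation has value at most 1.

**Two choices of $g$.** Fix a small $\eta>0$. For $P\subseteq[2m]$ with $|P|=m$, and $T\subseteq[2m]$, write
$$\alpha=\frac{|T\cap P|}m,\qquad\alpha'=\frac{|T\setminus P|}m,\qquad \mu=\frac{\alpha+\alpha'}2,\qquad\nu=\frac{\alpha-\alpha'}2.$$
Let
$$g_0(T)=1-(1-\mu)^2,\qquad g_P(T)=g_0(T)+\max\{0,|\nu|-\eta\}^2.$$
The function $g_0$ does not depend on $P$ and is monotone submodular. The partial derivatives of $g_P$ with respect to $\alpha$ and $\alpha'$ are
$$1-\mu\pm\operatorname{sgn}(\nu)\max\{0,|\nu|-\eta\}.$$
They are nonincreasing in both variables. They are nonnegative because $|\nu|\le1-\mu$. Thus $g_P$ is also monotone submodular, with values in $[0,1]$. Its value on $P$ and on the complement of $P$ is at least $1-\eta$.

**The NO case with $g_0$.** Suppose $n\ge1$ winners have $u\in A_j$. By concavity, the sum of their terms $g_0/2$ at $u$ is at most
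$$\psi(n)=\frac n2\Big(1-\Big(1-\frac1n\Big)^2\Big)=1-\frac1{2n}.$$
With $\psi(0)=0$, this function is concave and nondecreasing. Lemma 5.1 bounds every allocation by $\tau+2\epsilon$, where
$$\tau=\mathbf E[\psi(\mathrm{Poi}(2))]=1-e^{-2}-\frac{e^{-2}}2\sum_{n\ge1}\frac{2^n}{n\cdot n!}=0.61538\ldots.$$

**The YES case.** Choose the players $(v,\sigma(v))$. Exactly two of them have $u\in A_j$, for each $u$. Give $\{u\}\times P$ to one and the rest of $\{u\}\times[2m]$ to the other. Under $g_P$, this allocation has value at least $1-\eta$.

Suppose a polynomial-time algorithm has expected ratio $\rho>\tau$. Run it with $g_0$, and choose $P$ uniformly and independently of the run. For each fixed $T$, Hoeffding's inequality for sampling without replacement gives
$$\Pr[g_P(T)\ne g_0(T)]\le2e^{-2\eta^2m}.$$
The queries and the output allocation involve only $\mathrm{poly}(m)$ sets $T$. With probability $1-o(1)$, therefore, the run and its output value are the same under $g_P$ and $g_0$. So in the YES case, the expected value returned under $g_0$ is at least $\rho(1-\eta)-o(1)$.

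For small enough $\eta$ and $\epsilon$, the value returned under $g_0$ thus exceeds $\tau+2\epsilon$ with constant probability in the YES case. It never does so in the NO case. Since $g_0$ is explicit, this implies $NP=RP$ and completes the proof of Theorem 1.3. ∎

## 6. Conclusions

The two losses of $1-1/e$ treated in [5] combine according to an exact rule. Each level of matroid constraints on the bins adds one generation to a critical branching process. Submodularity inside the bins then determines the value $\varphi(n)$ that $n$ competing bins can obtain from the same items. The upper and lower bounds both follow this description.

Two questions remain. The first is the threshold of selective welfare, which we have placed between $0.564$ and $0.6154$. Our analysis uses a simple feasible sharing rule in place of the optimal one, so the algorithm itself may do better. The second is the threshold when the items used must also be independent in a general matroid. Lemmas 2.3 and 3.2 still apply there, but the competition can no longer be analyzed one item at a time.
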